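\documentclass{elsarticle}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\begin{frontmatter}
\title{Beta regression with a Horseshoe prior: a short proof of posterior concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Beta regression is a standard model for proportions. For sparse Beta regression with $p$ covariates, $n$ observations and $s^*$ active coefficients, Mai (2025) stated that the tempered Horseshoe posterior concentrates in R\'enyi divergence at the rate $s^*\log(p/s^*)/n$. We give a short, self-contained proof. The Horseshoe prior is shown to dominate a multiple of a distribution centred at the true parameter whose coordinates are uncorrelated and have small variance. Together with one derivative of the Beta log-density, this yields a single inequality from which the bounds in expectation and in probability both follow. No Kullback--Leibler expansion, variational formula or Euclidean small-ball estimate is needed. The proof gives the rate $s^*\log(ep/s^*)/n$ for all $1\le s^*<n<p$. This is the stated rate whenever $p/s^*$ stays away from $1$, and an example shows that the stated rate is false when $p/s^*\to1$.
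\end{abstract}

\begin{keyword}
Beta regression, Horseshoe prior, fractional posterior, concentration rates, sparsity.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Rates, shares and other responses in the unit interval are often analysed by Beta regression \cite{ferrari}. When covariates outnumber observations, the coefficients must be regularized, and the Horseshoe prior \cite{carvalho} is a popular Bayesian way to do so. Mai \cite{mai} combined the two through a fractional posterior. The main theorem of that paper bounds the posterior mean of the R\'enyi divergence from the truth, in expectation and in probability.

The argument in \cite{mai}, the only one we know of for this theorem, draws on three groups of results. The first consists of two general theorems of Alquier and Ridgway \cite[Corollary 2.5 and Theorem 2.6]{ar}, which are proved with the Donsker--Varadhan formula. The second consists of a local quadratic bound on the Kullback--Leibler divergence between Beta laws and a Lipschitz bound on the log-likelihood. The third is a lower bound on the Horseshoe mass of a Euclidean ball, quoted from \cite{maiprec}. An earlier bound of this type, with $\log p$ in place of $\log(p/s^*)$, is due to Chakraborty, Bhattacharya and Mallick \cite{cbm}.

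In this note we derive the theorem from two elementary lemmas and the inequalities of Jensen, Markov and Chebyshev. Two observations make this possible. First, a centred perturbation of the true parameter with uncorrelated coordinates moves the linear predictor by an amount governed by the \emph{largest} coordinate variance, not by the sum of the variances. The prior can therefore be treated one coordinate at a time, at a single resolution. Second, this resolution can be taken as fine as $s^*/p$ without harming the rate. At that scale a first-order bound on the log-likelihood suffices, so no divergence between Beta laws has to be computed.

The tools have clear precedents. The change of measure that produces the R\'enyi divergence is that of \cite{zhang,bpy,ar}, and bounding the normalizing constant by Jensen's and Chebyshev's inequalities is classical \cite{ggv}. Log-likelihoods with a square-integrable Lipschitz constant are handled at a fine resolution in \cite[Section 3]{ar}, for Gaussian priors. Comparing a heavy-tailed prior with a symmetric measure centred at a sparse vector, so that only the trace of the Gram matrix matters, is an idea of Dalalyan and Tsybakov \cite{dt1,dt2}. Treating null and active coordinates separately under a small global scale is usual for shrinkage priors \cite{cbm,sl}. Our contribution is the domination bound for the Horseshoe in Lemma~\ref{lm_prior}, the short proof that it allows, and the determination of the range in which the rate of \cite{mai} is valid.

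Section~\ref{sc_model} fixes the model and the prior. Section~\ref{sc_theory} states the results, and Section~\ref{sc_discussion} compares the two routes to them. All proofs are in \ref{sc_proofs}; they use none of the results cited above.

\section{Problem and Method}
\label{sc_model}

\subsection{High-dimensional Beta regression}

As in \cite{mai}, the precision $\phi>0$ is a fixed and known part of the model. All constants may depend on it. For $\eta\in\mathbb{R}$ put $\mu=\mu(\eta)=(1+e^{-\eta})^{-1}$, and let
\[
f_\eta(y)=\frac{\Gamma(\phi)}{\Gamma(\mu\phi)\Gamma((1-\mu)\phi)}\,
y^{\mu\phi-1}(1-y)^{(1-\mu)\phi-1},\qquad 0<y<1,
\]
be the Beta density with mean $\mu$ and precision $\phi$. Under $P_\beta$, the covariate $X\in\mathbb{R}^p$ has a law that does not depend on $\beta$, and $y$ has density $f_{X^\top\beta}$ given $X$. The data $(y_i,X_i)$, $i\le n$, are independent draws from $P_{\beta_0}$, with likelihood $L_n(\beta)=\prod_{i=1}^n f_{X_i^\top\beta}(y_i)$. Writing $s^*=\|\beta_0\|_0$, we work throughout with
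\[
1\le s^*<n<p .
\]

\subsection{The Horseshoe prior and the fractional posterior}

The Horseshoe prior $\pi_{HS}$ is the law of $(\tau\lambda_jz_j)_{j\le p}$, where $\tau$ and the $\lambda_j$ have the half-Cauchy density $2/\{\pi(1+u^2)\}$ on $(0,\infty)$, the $z_j$ are standard normal, and all these variables are independent. For $\alpha\in(0,1)$ the fractional posterior is
\[
\pi_{n,\alpha}(\dd\beta)\propto L_n(\beta)^\alpha\,\pi_{HS}(\dd\beta).
\]

\section{Theoretical result}
\label{sc_theory}

The loss is the R\'enyi divergence
\[
D_\alpha(P,Q)=\frac1{\alpha-1}\log\int(\dd P)^\alpha(\dd Q)^{1-\alpha}.
\]
The four conditions of \cite{mai} are the following.

\begin{assume}\label{as_p}
For some $b<1$, $p$ grows no faster than $\exp(n^b)$.
\end{assume}
\begin{assume}\label{as_beta}
$\|\beta_0\|_\infty\le C_1$.
\end{assume}
\begin{assume}\label{as_x}
$\E\|X\|^2\le C_{\rm x}$, where $\|\cdot\|$ is the Euclidean norm.
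\end{assume}
\begin{assume}\label{as_mean}
$|X^\top\beta_0|\le C_2$ almost surely.
\end{assume}

Our bounds are non-asymptotic and do not need Assumption~\ref{as_p}. Assumption~\ref{as_beta} keeps the active coefficients in a region where the prior density can be bounded below. Assumptions~\ref{as_x} and~\ref{as_mean} make the Lipschitz constant of the log-likelihood square integrable.

\begin{theorem}\label{th_main}
Under Assumptions~\ref{as_beta}--\ref{as_mean} there is a constant $K$, depending only on $C_1,C_2,C_{\rm x}$ and the fixed $\phi$, with the following property. For every $\alpha\in(0,1)$ and every $\varepsilon_n\ge Ks^*\log(ep/s^*)/n$,
\begin{equation}\label{eq_exp}
\E\left[\int D_\alpha(P_\beta,P_{\beta_0})\,\pi_{n,\alpha}(\dd\beta)\right]
\le\frac{1+\alpha}{1-\alpha}\,\varepsilon_n,
\end{equation}
\begin{equation}\label{eq_prob}
\PP\left[\int D_\alpha(P_\beta,P_{\beta_0})\,\pi_{n,\alpha}(\dd\beta)
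\le\frac{2(1+\alpha)}{1-\alpha}\,\varepsilon_n\right]\ge1-\frac2{n\varepsilon_n}.
\end{equation}
In particular, if $p\ge2s^*$, both bounds hold with $\varepsilon_n=3Ks^*\log(p/s^*)/n$.
\end{theorem}

Inequalities \eqref{eq_exp} and \eqref{eq_prob} with $\varepsilon_n$ a constant multiple of $s^*\log(p/s^*)/n$ form Theorem~1 of \cite{mai}. The threshold $2$ plays no special role: if $p\ge(1+\gamma)s^*$ with $\gamma>0$, replace the factor $3$ by $1+1/\log(1+\gamma)$. This leaves only the case $p/s^*\to1$, in which almost every coefficient is active. That case is not explicitly excluded in \cite{mai}, but the next result shows that it has to be.

\begin{prop}\label{pr_dense}
Let $X$ be uniform on the canonical basis of $\mathbb{R}^p$, and let the $s^*$ nonzero entries of $\beta_0$ equal $1$, so that Assumptions~\ref{as_beta}--\ref{as_mean} hold with $C_1=C_2=C_{\rm x}=1$. Then $\Delta=\int D_{1/2}(P_\beta,P_{\beta_0})\,\pi_{n,1/2}(\dd\beta)$ satisfies
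\[
\E\Delta\ge\frac{s^*}{70p},\qquad
\PP\left[\Delta\ge\frac{s^*}{150p}\right]\ge\frac15 .
\]
\end{prop}

Indeed, take any sequence with $s^*<n<p$ and $p/s^*\to1$. Assumption~\ref{as_p} holds along it, and $\varepsilon_n=Ks^*\log(p/s^*)/n$ tends to $0$ for every fixed $K$. Hence \eqref{eq_exp} fails at $\alpha=1/2$ for this $\varepsilon_n$. If also $p-s^*\to\infty$, then $n\varepsilon_n\to\infty$ and \eqref{eq_prob} fails too. Theorem~\ref{th_main} thus gives the statement of \cite{mai} in every regime of $(n,p,s^*)$ in which it is true, and corrects it in the remaining one.

\section{Discussion and Conclusion}
\label{sc_discussion}

The proof uses one property of the prior and one of the likelihood. The Beta family enters only through Lemma~\ref{lm_lik}, so the argument applies unchanged to any family of positive densities $f_\eta$ satisfying that lemma. Its Lipschitz bound is global in $\eta$, which removes any need to keep $\mu(X^\top\beta)$ away from $0$ and $1$ for $\beta\ne\beta_0$.

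Avoiding Euclidean balls also matters for the rate. The bound quoted as Lemma~4 in \cite{mai} reads
\[
\pi_{HS}(\|\beta-\beta_0\|<r)\ge e^{-Ks^*\log(p/s^*)},\qquad r^2=s^*\log(p/s^*)/n,
\]
and it cannot hold with a uniform $K$, even for $p\ge2s^*$. Take $n=2s^*$, $p=3s^*$ and active entries equal to $1$, so that $r<3/4$. On the ball the active coordinates exceed $1/4$, and there every centred normal density is at most $4/\sqrt{2\pi e}<1$. Conditioning on the scales shows that the prior mass is at most the volume of the unit ball of $\mathbb{R}^{s^*}$. This is at most $(2\pi e/s^*)^{s^*/2}$, which decays faster than exponentially in $s^*$. Lemma~\ref{lm_prior} asks only for coordinatewise accuracy and covers this regime at no extra cost.

We have treated only the main theorem of \cite{mai}. Its proposition on the linear predictor and its sampling algorithm are outside the scope of this note.

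\appendix
\section{Proofs}
\label{sc_proofs}

From now on $s=s^*$ and $\delta=s/p\in(0,1)$. For measures, $\nu\ge\nu'$ means $\nu(A)\ge\nu'(A)$ for all Borel sets $A$.

\subsection{Lemmas}

The following two facts are proved in \ref{sc_lemma_proofs}.

\begin{lemma}\label{lm_prior}
Under Assumption~\ref{as_beta} there are a probability measure $\rho$ on $\mathbb{R}^p$ and a constant $K_1\ge1$, the latter depending only on $C_1$, such that
\[
\pi_{HS}\ge e^{-K_1s\log(ep/s)}\rho,
\qquad
\int\{x^\top(\beta-\beta_0)\}^2\rho(\dd\beta)\le\delta^2\|x\|^2
\quad(x\in\mathbb{R}^p).
\]
\end{lemma}

\begin{lemma}\label{lm_lik}
There are a function $G$ on $(0,1)$ and a constant $K_2$, depending only on $\phi$ and $C_2$, such that
\[
|\log f_\eta(y)-\log f_{\eta'}(y)|\le G(y)\,|\eta-\eta'|
\qquad(\eta,\eta'\in\mathbb{R},\ 0<y<1),
\]
and $\int_0^1G(y)^2f_\eta(y)\,\dd y\le K_2$ whenever $|\eta|\le C_2$.
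\end{lemma}

\subsection{Main proofs}

\begin{proof}[Proof of Theorem~\ref{th_main}]
Let $K=\max(K_1,K_2C_{\rm x})$ and $t=n\varepsilon_n\ge Ks\log(ep/s)$. Put $R(\beta)=L_n(\beta)/L_n(\beta_0)$ and $d(\beta)=n(1-\alpha)D_\alpha(P_\beta,P_{\beta_0})$, and define
\[
Z=\int R^\alpha\,\dd\pi_{HS},\qquad
W=\int e^{d}R^\alpha\,\dd\pi_{HS},\qquad
S=\delta\sum_{i=1}^nG(y_i)\|X_i\| .
\]
By independence and the definition of $D_\alpha$, we have $\E R(\beta)^\alpha=e^{-d(\beta)}\le1$. Tonelli's theorem then gives $\E W=1$ and $0<Z<\infty$ almost surely. Integrating the inequality $u\le e^u-1$, at $u=d(\beta)+\log Z$, against $\pi_{n,\alpha}=Z^{-1}R^\alpha\pi_{HS}$ yields
\[
\int d(\beta)\,\pi_{n,\alpha}(\dd\beta)\le W-1-\log Z .
\]
The two lemmas and the Cauchy--Schwarz inequality give $\int|\log R|\,\dd\rho\le S$. Since $\pi_{HS}\ge e^{-t}\rho$, Jensen's inequality gives
\[
\log Z\ge-t+\alpha\int\log R\,\dd\rho\ge-t-\alpha S .
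\]
Therefore, almost surely,
\begin{equation}\label{eq_key}
n(1-\alpha)\int D_\alpha(P_\beta,P_{\beta_0})\,\pi_{n,\alpha}(\dd\beta)\le W-1+t+\alpha S .
\end{equation}

Conditioning on $X$ and using Lemma~\ref{lm_lik} with Assumptions~\ref{as_x} and~\ref{as_mean}, we get $\E[G(y)^2\|X\|^2]\le K_2C_{\rm x}\le K$. As $n\delta\le s$ and $K\ge1$,
\[
\E S\le n\delta\sqrt K\le t,\qquad \operatorname{Var}S\le n\delta^2K\le t .
\]
Taking expectations in \eqref{eq_key} proves \eqref{eq_exp}. Markov's inequality gives $\PP(W>t)\le1/t$, and Chebyshev's gives $\PP(S>2t)\le1/t$. Outside these two events the right side of \eqref{eq_key} is at most $2(1+\alpha)t$, which proves \eqref{eq_prob}. Finally, $\log(ep/s)\le3\log(p/s)$ when $p\ge2s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr_dense}]
For densities $f,g$ on $(0,1)$, the Cauchy--Schwarz inequality shows that their means differ by
\[
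\left|\int(y-\tfrac12)(f-g)\right|\le\frac12\int|f-g|\le\|\sqrt f-\sqrt g\|_{L^2}.
\]
Together with $-\log u\ge1-u$, this gives
\[
D_{1/2}(P_\beta,P_{\beta_0})
\ge\frac1p\sum_{j=1}^p\big\|\sqrt{f_{\beta_j}}-\sqrt{f_{\beta_{0j}}}\big\|_{L^2}^2
\ge\frac1p\sum_{j=1}^p\{\mu(\beta_j)-\mu(\beta_{0j})\}^2 .
\]
Let $U$ count the active indices $j$ whose basis vector does not occur among $X_1,\dots,X_n$. For such $j$, both prior and likelihood are invariant under $\beta_j\mapsto-\beta_j$, so $\mu(\beta_j)$ has posterior mean $1/2$. As $\mu(1)-1/2>1/5$, Jensen's inequality yields $\Delta\ge U/(25p)$. Since $n\le p-1$, we have $\E U=s(1-1/p)^n\ge s/e$, and the first claim follows. Since $U\le s$, we also have $\PP(U\ge s/6)\ge1/e-1/6>1/5$, which gives the second.
\end{proof}

\subsection{Proofs of the lemmas}
\label{sc_lemma_proofs}

\begin{proof}[Proof of Lemma~\ref{lm_prior}]
Fix $\tau\in I=[\delta^2/2,\delta^2]$. Given $\tau$, the prior coordinates are independent with a common law $H_\tau$. For each $j$ we bound $H_\tau$ below by a multiple of a probability measure $Q_{j,\tau}$ with mean $\beta_{0j}$ and variance at most $\delta^2$.

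If $\beta_{0j}=0$, let $Q_{j,\tau}$ be the law of $\tau\lambda_jz_j$ given $\lambda_j\le1/\delta$. It is centred, with variance at most $\tau^2/\delta^2\le\delta^2$. The event $\lambda_j>1/\delta$ has probability $(2/\pi)\arctan\delta\le\delta$, so
\[
H_\tau\ge(1-\delta)\,Q_{j,\tau}.
\]

If $\beta_{0j}\ne0$, let $Q_{j,\tau}$ be uniform on $[\beta_{0j}-\delta,\beta_{0j}+\delta]$. On $[1,2]$, the scale $\sigma=\tau\lambda_j$ has density $2\tau/\{\pi(\tau^2+\sigma^2)\}\ge\tau/8$. For $\sigma\in[1,2]$, the $\mathcal N(0,\sigma^2)$ density is at least $c=e^{-(C_1+1)^2/2}/\sqrt{8\pi}$ on $[-C_1-1,C_1+1]$. Hence
\[
H_\tau\ge\frac\tau8\cdot c\cdot2\delta\,Q_{j,\tau}\ge\frac{c\delta^3}8\,Q_{j,\tau}.
\]

Define $\rho$ by drawing $\tau$ from its prior conditioned on $I$, and then $\beta$ from $\bigotimes_jQ_{j,\tau}$. Given $\tau$, the variables $\beta_j-\beta_{0j}$ are independent and centred with variances at most $\delta^2$, which proves the second claim. For the first, $I$ has prior probability at least $\delta^2/8$, and $(1-\delta)^{p-s}=(1+\frac s{p-s})^{-(p-s)}\ge e^{-s}$. Multiplying the coordinate bounds and integrating over $I$, we obtain
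\[
\pi_{HS}\ge\frac{\delta^2}8\,e^{-s}\Big(\frac{c\delta^3}8\Big)^s\rho
\ge\Big(\frac{c\delta^5}{64e}\Big)^s\rho .
\]
It remains to take $K_1=\max\{5,\log(64e/c)\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm_lik}]
The function $h(\mu)=\log\Gamma(1+\mu\phi)+\log\Gamma(1+(1-\mu)\phi)$ is smooth on the closed interval $[0,1]$. By $\Gamma(1+u)=u\Gamma(u)$,
\[
\log f_\eta(y)=\log\{\mu(1-\mu)\}+\mu\phi\log\frac y{1-y}-h(\mu)+k(y),
\]
where $k(y)$ does not involve $\eta$. Since $\dd\mu/\dd\eta=\mu(1-\mu)\le1$ and the first term has derivative $1-2\mu$ in $\eta$,
\[
|\partial_\eta\log f_\eta(y)|\le G(y):=1+\phi\Big|\log\frac y{1-y}\Big|+\max_{[0,1]}|h'| .
\]
This is the Lipschitz bound. If $|\eta|\le C_2$, both shape parameters of $f_\eta$ lie in $[a,\phi]$, where $a=\phi/(1+e^{C_2})$. The Beta function $B$ decreases in each argument, so $f_\eta(y)\le\{y(1-y)\}^{a-1}/B(\phi,\phi)$. The integral of $G^2$ against this bound is finite, because $a>0$ and $G$ grows only logarithmically at $0$ and $1$. Take $K_2$ to be its value.
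\end{proof}

\end{document}
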